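# Risk-Averse Learning When Tail Losses Are Reported Late

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse learner estimates Conditional Value at Risk (CVaR) from batches of samples. In practice the samples are reported one at a time, and the costly ones often come last. This paper studies CVaR learning when each sample has its own delay, which may depend arbitrarily on its outcome. Given enough samples, we determine the minimax dynamic regret for every delay distribution, up to constant factors. It is the delay-free regret multiplied by the CVaR of $\sqrt{1+\text{delay}}$, with the delay truncated at the time scale of the comparator. For static regret in high dimension, this factor is asymptotically exact. In particular, $\sqrt T$ regret is attainable if and only if the delay has a finite moment of order $1/2$. We give first-order and two-point algorithms that need no knowledge of the delays. We also show that the formula fails by a polynomial factor if the two query points use independent samples, or if CVaR is replaced by mean–semideviation.

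## I. Introduction

Online convex optimization models a decision-maker who must act before the current cost is known. Performance is measured by regret against a sequence of comparators. Over $T$ rounds, the optimal regret against comparators of path length $P_T$ is of order $\sqrt{(1+P_T)T}$ [2], [3].

When rare losses matter more than average ones, the expected cost is commonly replaced by its CVaR [4]. Since CVaR is nonlinear in the loss distribution, the learner draws a batch of samples at each action. Wang, Wang, Hirche, and Johansson [1] introduced delayed feedback into this setting. They bounded the dynamic regret of one- and two-point methods through the cumulative and maximum delays. In their model a batch travels as one packet, and their analysis takes the delays as fixed.

In many applications the samples do not travel together. Small insurance claims are settled in days and large ones in years. Routine recoveries are recorded before complications are. The early reports then form a biased sample, which may omit exactly the tail that CVaR measures. Waiting for the whole batch removes the bias but ties the learner to its slowest report. This raises a question: *which statistic of the delay distribution does a risk-averse learner have to pay for?*

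For risk-neutral learning, the established answer is the cumulative delay $D_T$. Following [5], [6], the static bound $\mathcal O(\sqrt{T+D_T})$ was proved in [7]. Dynamic regret was studied in [8], and [9] obtains $\tilde{\mathcal O}(\sqrt{(1+P_T)(T+D_T)})$. The work [10] obtains static regret $\mathcal O(\sqrt{nT}+\sqrt{D_T})$ with two-point feedback in dimension $n$, and allows very late rounds to be skipped. These results have one delay per round. Closer to our model, [11] lets the feedback of a round be revised over time and bounds the regret through the square root of the accumulated inaccuracy. Heavy-tailed and reward-dependent delays have been studied for stationary risk-neutral bandits [12], [13], and a threshold at tail exponent $1/2$ already appears in [12].

This paper shows that, for a delay distributed as $\Delta$, the answer is

$$\mathrm{CVaR}_\alpha\big[\sqrt{1+\Delta}\,\big].$$

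The risk measure applied to the losses is also applied to the delay, and it acts *outside* the square root. This improves on bounds of cumulative-delay type by a power of $T$ for heavy-tailed delays, even when $\alpha=1$.

The algorithm has two ingredients. A buffer identifies members of the empirical tail before the batch is complete. An averaging scheme then gives a late gradient a longer step and a smaller weight. The scheme can be viewed as a divisible version of the parallel copies in [5], [6]. Its weight bookkeeping resembles push-sum [14], and averaging with staleness-dependent weights is used in [15].

Section II formulates the problem. Sections III and IV treat first-order and two-point feedback. Section V proves the lower bounds. Section VI evaluates examples, and Section VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B^n$ the unit ball, and $\mathcal P_{\mathcal K}$ the projection onto $\mathcal K$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

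## II. Preliminaries and problem statements

The costs $J_t(x,\xi)$, $t=1,\dots,T$, are fixed in advance, with $T\ge2$. Here $\xi$ is random noise and $x$ lies in a compact convex set $\mathcal X$ with $r\mathbb B^n\subseteq\mathcal X\subseteq R\mathbb B^n$.

### A. CVaR

For a risk level $\alpha\in(0,1]$ and a random variable $Y\ge a$, the mean of the upper $\alpha$-tail is

$$\mathrm{CVaR}_\alpha[Y]=a+\int_a^\infty\min\{1,\mathbb P(Y>y)/\alpha\}\,dy. \tag{1}$$

This functional is monotone, convex, and positively homogeneous in $Y$. Write $C_t(x)=\mathrm{CVaR}_\alpha[J_t(x,\xi)]$.

In slot $t$ the learner draws $m$ samples $\xi_t^1,\dots,\xi_t^m$. We take $k=\alpha m$ to be an integer. The empirical CVaR is then the mean of the $k$ largest losses,

$$\hat C_t(x)=\max_{|S|=k}\frac1k\sum_{i\in S}J_t(x,\xi_t^i), \tag{2}$$

and we write $\bar C_t(x)=\mathbb E\,\hat C_t(x)$ for fixed $x$.

### B. Delay model

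Sample $i$ of slot $t$ is reported, together with the index $t$, at the end of slot $t+d_t^i$. The delay lies in $\{0,1,\dots,\infty\}$. Let $\mathcal F_t$ be generated by the samples and delays of earlier slots and by the learner's randomness up to the queries of slot $t$. Let $\Delta$ be a reference delay whose law is unknown to the learner.

**Assumption 1.** Given $\mathcal F_t$, the pairs $(\xi_t^i,d_t^i)$, $i=1,\dots,m$, are i.i.d., each $\xi_t^i$ has the law of $\xi$, and $\mathbb P(d_t^i\ge\ell\mid\mathcal F_t)\le\mathbb P(\Delta\ge\ell)$ for all $\ell$.

The coupling between a sample and its delay is arbitrary. It may change with the action and the history. For an integer $h\ge1$, define

$$\kappa_h=\mathrm{CVaR}_\alpha\Big[\sqrt{\min\{1+\Delta,h\}}\Big]. \tag{3}$$

Then $\kappa_h\ge1$ is nondecreasing, $\kappa_h/\sqrt h$ is nonincreasing, and $\kappa_h\to\kappa_\infty=\mathrm{CVaR}_\alpha[\sqrt{1+\Delta}]$.

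### C. Problem statement

**Assumption 2.** Each $J_t(\cdot,\xi)$ is convex and $L_0$-Lipschitz, and $|J_t|\le U$.

For fixed comparators $v_t\in\mathcal X$ with $\sum_{t<T}\|v_{t+1}-v_t\|\le P_T$, the dynamic regret is

$$\mathrm{DR}(T)=\sum_{t=1}^T\big(C_t(x_t)-C_t(v_t)\big).$$

Choosing $v_t\in\arg\min C_t$ gives the benchmark of [1]. Set

$$\Gamma=1+4P_T/R,\qquad H=\lceil T/\Gamma\rceil,$$

and assume $\Gamma\le T$. Thus $H$ is the time scale on which the comparator can cross the domain.

If $\alpha m$ is not an integer, one can use the level $\lceil\alpha m\rceil/m$. By (1), this changes $C_t$ by at most $2U/\lceil\alpha m\rceil$ and does not increase $\kappa_h$.

The following bias bound is due to [16], up to its constant. The Appendix includes a proof.

**Lemma 1.** The function $\bar C_t$ is convex and $L_0$-Lipschitz, and $0\le C_t-\bar C_t\le U/\sqrt k$.

## III. First-order risk-averse learning

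In this section a report contains the loss $J_t(x_t,\xi_t^i)$ and a subgradient of $J_t(\cdot,\xi_t^i)$ at $x_t$ of norm at most $L_0$.

### A. Algorithm

The learner keeps one buffer per batch and processes reports in arrival order, breaking ties by sample index. It stores the first $m-k$ reports. On each later arrival, it stores the report and then *releases* from the buffer a report with the largest loss. For the analysis, reports that never arrive are placed last, so that all $k$ releases are defined.

Let $d_{t,1}\le\dots\le d_{t,k}$ be the $k$ largest delays of batch $t$.

**Lemma 2.** The following claims hold.

1. The $j$-th release of batch $t$ occurs at the end of slot $t+d_{t,j}$.
2. The released reports carry the $k$ largest losses of the batch.
3. For a fixed arrival order, each released loss is a $1$-Lipschitz function of the $m$ losses in the maximum norm.

The proof is in the Appendix. Let $g_{t,j}$ be the subgradient in the $j$-th release. By (2) and Lemma 2, for all $v\in\mathcal X$,

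$$\hat C_t(x_t)-\hat C_t(v)\le\frac1k\sum_{j=1}^k\langle g_{t,j},x_t-v\rangle. \tag{4}$$

It remains to solve a linear problem in which the gradient of each slot arrives in $k$ parts.

Call the pair $(s,j)$ *open* in slots $s,\dots,s+\min\{d_{s,j},H-1\}$. Its *age* in slot $t$ is $t-s+1$. Let $h_j(t)$ be the largest age that any open pair with index $j$ has had up to and including slot $t$. This number is known at the start of slot $t$. Define $M_0=0$ and

$$c_j(t)=\frac1{k\sqrt{h_j(t)}},\qquad M_t=\frac1k\sum_{j=1}^k\sqrt{h_j(t)}.$$

The learner maintains weighted points of total weight $M_t$. Each open pair $(s,j)$ holds weight $c_j(t)$ at $x_s$, called its *stake*. The remaining weight forms the *pool*, which is initially empty.

**Algorithm 1: Learning from partially delivered gradients**

*Require:* a compact convex set $\mathcal K$ with $0\in\mathcal K\subseteq R\mathbb B^n$, horizon $T$, cutoff $H$, step size $\eta$.

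For $t=1,\dots,T$:

1. Add weight $M_t-M_{t-1}$ to the pool at the origin.
2. For each open pair $(s,j)$ with $s<t$, reduce its stake to $c_j(t)$ and add the excess to the pool at $x_s$.
3. Let $x_t$ be the weighted mean of the pool, and move the whole pool to $x_t$. For each $j$, transfer weight $c_j(t)$ from the pool to the stake of $(t,j)$.
4. Play $x_t$ and collect the vectors delivered in this slot.
5. For each pair $(s,j)$ whose last open slot is $t$, return its stake to the pool. Place it at $\mathcal P_{\mathcal K}\big(x_s-\eta\sqrt{h_j(t)}\,g_{s,j}\big)$ if $g_{s,j}$ has been delivered, and at $x_s$ otherwise.

At most $h_j(t)$ pairs with index $j$ are open in slot $t$, including the new one. The stakes therefore total at most $\sum_jh_j(t)c_j(t)=M_t$, so Step 3 is always feasible.

To see what the algorithm does, suppose that $d_{t,j}=h_j-1<H$ for all $t$. After a transient, the update is

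$$x_t=\frac{\sum_j h_j^{-1/2}\,\mathcal P_{\mathcal K}\big(x_{t-h_j}-\eta\,h_j^{1/2}g_{t-h_j,j}\big)}{\sum_jh_j^{-1/2}}.$$

Each gradient is applied at the point where it was queried. The product of its weight and its step size does not depend on the delay, so late outcomes are not underrepresented.

### B. Regret analysis

Define the realized counterpart of (3) by

$$\bar d_j=\max_{t\le T}d_{t,j},\qquad\hat\kappa_H=\frac1k\sum_{j=1}^k\sqrt{\min\{1+\bar d_j,H\}}.$$

Let $c_0=1$ if $P_T=0$, and $c_0=3$ otherwise. The next lemma is deterministic, so it also covers adaptively chosen vectors and delays.

**Lemma 3.** Suppose $\|g_{t,j}\|\le G$ for all $t,j$, and select $\eta=(R/G)\sqrt{\Gamma/T}$. For any delays and any $v_t\in\mathcal K$ of path length at most $P_T$, Algorithm 1 satisfies

$$\sum_{t=1}^T\frac1k\sum_{j=1}^k\langle g_{t,j},x_t-v_t\rangle\le c_0\,GR\,\hat\kappa_H\sqrt{\Gamma T}.$$

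*Proof.* We have $h_j(t)\le\min\{1+\bar d_j,H\}$, and hence $M_t\le\hat\kappa_H$.

Call $(s,j)$ *dropped* if $d_{s,j}\ge H$ and $s+H-1<T$. For each pair, let $e$ be the smaller of $T$ and its last open slot. Put $h_{s,j}=h_j(e)$ and $c_{s,j}=c_j(e)$. Set $z_{s,j}=x_s$ for a dropped pair, and otherwise set

$$z_{s,j}=\mathcal P_{\mathcal K}\big(x_s-\eta\sqrt{h_{s,j}}\,g_{s,j}\big).$$

Consider a virtual run in which the portion $c_{s,j}$ of each stake is moved to $z_{s,j}$ already at the end of slot $s$. Since $c_j(\cdot)$ is nonincreasing, this portion remains in the stake through slot $e$. The excess removed in Step 2 is taken from the rest of the stake, which stays at $x_s$. Thus the real and virtual pools agree at Step 3 of every slot $t\le T$, and both runs produce the same $x_t$.

Let $\mu_t$ be the virtual weight distribution at the end of slot $t$, with $\mu_0=0$. Define

$$\Phi(\mu,v)=\tfrac12\int\|z-v\|^2\,d\mu(z).$$

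We track $\Phi(\cdot,v_t)$ during slot $t$. Step 1 adds at most $(M_t-M_{t-1})R^2/2$. Step 3 cannot increase it, by Jensen's inequality. Transfers between stakes and the pool leave it unchanged. For each new pair that is not dropped, nonexpansiveness of the projection bounds the effect of the virtual move by

$$\frac{c_{t,j}}2\big(\|z_{t,j}-v_t\|^2-\|x_t-v_t\|^2\big)\le-\frac\eta k\langle g_{t,j},x_t-v_t\rangle+\frac{\eta^2G^2\sqrt{h_{t,j}}}{2k}.$$

All points lie in $R\mathbb B^n$, so changing the comparator costs

$$\Phi(\mu_t,v_{t+1})-\Phi(\mu_t,v_t)\le2RM_t\|v_{t+1}-v_t\|.$$

Summing over $t$, and using $\Phi\ge0$ and $\frac1k\sum_j\sqrt{h_{t,j}}\le\hat\kappa_H$, we obtain

$$\frac1k\sum_{(t,j)\text{ not dropped}}\langle g_{t,j},x_t-v_t\rangle\le\hat\kappa_H\Big(\frac{R^2+4RP_T}{2\eta}+\frac{\eta G^2T}2\Big)=GR\,\hat\kappa_H\sqrt{\Gamma T}.$$

If $P_T=0$, then $H=T$ and no pair is dropped. Otherwise, a dropped pair has $\bar d_j\ge H$, and at most $k\hat\kappa_H/\sqrt H$ indices $j$ have this property. Each dropped pair contributes at most $2GR/k$. Together they contribute at most $2GRT\hat\kappa_H/\sqrt H\le2GR\,\hat\kappa_H\sqrt{\Gamma T}$. ∎

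The next lemma, proved in the Appendix, relates the realized delays to their law.

**Lemma 4.** Under Assumption 1, for every $\lambda\in(0,1]$,

$$\mathbb E\,\hat\kappa_H\le(1+\lambda)\kappa_H+\frac{\sqrt H\ln T}{\lambda k}.$$

In particular, $\mathbb E\,\hat\kappa_H\le3\kappa_H$ when $k\ge T$.

**Theorem 1.** Let Assumptions 1 and 2 hold. Run Algorithm 1 on the released subgradients, with $\mathcal K=\mathcal X$ and $\eta=(R/L_0)\sqrt{\Gamma/T}$. Then

$$\mathbb E\,\mathrm{DR}(T)\le c_0L_0R\sqrt{\Gamma T}\;\mathbb E\,\hat\kappa_H+\frac{UT}{\sqrt k}. \tag{5}$$

Moreover, the following claims hold.

1. If $k\ge T$, then $\mathbb E\,\mathrm{DR}(T)\le9L_0R\,\kappa_H\sqrt{\Gamma T}+U\sqrt T$.
2. If $P_T=0$ and $k/T\to\infty$ as $T\to\infty$, then $\mathbb E\,\mathrm{DR}(T)\le(1+o(1))L_0R\,\kappa_T\sqrt T$.

*Proof.* The batch of slot $t$ is independent of $x_t$. Lemma 1 therefore gives

$$\mathbb E[C_t(x_t)-C_t(v_t)]\le\mathbb E[\hat C_t(x_t)-\hat C_t(v_t)]+U/\sqrt k.$$

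Combining this with (4) and Lemma 3 proves (5). The two claims follow from Lemma 4 with $\lambda=1$ and $\lambda=T^{-1/4}$, respectively. ∎

**Remark 1.** The step size is the delay-free one. For fixed $\alpha$, the condition $k\ge T$ corresponds to sampling exponent $a=1$ in [1]. We do not claim that the sampling term in (5) is optimal.

Inequality (5) uses only that each batch is a fresh i.i.d. sample. It thus covers the packet model of [1], where $\hat\kappa_H\le\sqrt{1+\bar d}$ for the maximum delay $\bar d$. In that model, the cumulative-delay bounds of [9] can be smaller when most packets are fast.

**Remark 2.** Knowledge of $P_T$ can be removed by the two-layer method of [3]. Run $Q=1+\lceil\log_2T\rceil$ copies of Algorithm 1 on the same vectors, with $\Gamma_i=2^i$ and outputs $x_t^i$, for $0\le i<Q$. Run one more copy with $\Gamma=1$ on the set $\{p\in\mathbb R_+^Q:\sum_ip^i\le1\}$. Feed it the vectors $(\langle g_{t,j},x_t^i\rangle)_i$, whose norms are at most $GR\sqrt Q$. Play $x_t=\sum_ip_t^ix_t^i\in\mathcal K$.

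By Lemma 3, the linear regret against any copy is at most $GR\,\hat\kappa_T\sqrt{QT}$. We have $\hat\kappa_T\le\sqrt\Gamma\,\hat\kappa_H$, and some copy has $\Gamma\le\Gamma_i\le2\Gamma$. Hence (5) holds for all $P_T$ simultaneously, with $c_0=3\sqrt2+\sqrt Q$.

## IV. Two-point risk-averse learning

We now allow only function values. In slot $t$ the learner plays two points $\hat x_t^\pm$, and report $i$ contains both values $J_t(\hat x_t^\pm,\xi_t^i)$. This is the common-sample variant in [1, Remark 4]. The regret $\mathrm{DR}_2(T)$ charges the average of $C_t(\hat x_t^+)$ and $C_t(\hat x_t^-)$.

### A. Algorithm

We use spherical smoothing [17] and update once per block, as [18] does for delayed bandit feedback. Assume for simplicity that $n$ divides $T$, and split the horizon into blocks $I_1,\dots,I_{T/n}$ of length $n$. Put

$$\nu=\min\{n,\,2\ln(4mT^2)\}.$$

**Algorithm 2: Two-point learning with individually delayed samples**

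Run Algorithm 1 with one slot per block, on $\mathcal K=(1-\delta/r)\mathcal X$. Use the cutoff $H'=\lceil T/(n\Gamma)\rceil$ and the step size $\eta=(R/L_0)\sqrt{n\Gamma/(\nu T)}$. In block $b$, given its output $x_b$:

1. Draw a uniformly random orthonormal basis $(u_t)_{t\in I_b}$ and play $\hat x_t^\pm=x_b\pm\delta u_t$.
2. For each batch, keep one buffer for the losses at $\hat x_t^+$ and one for those at $\hat x_t^-$. Denote their $j$-th released losses by $y_{t,j}^\pm$.
3. Once all its terms are known, deliver to Algorithm 1 the vector
$$g_{b,j}=\sum_{t\in I_b}\frac{y_{t,j}^+-y_{t,j}^-}{2\delta}\,u_t.$$

The played points are feasible because $\mathcal K+\delta\mathbb B^n\subseteq\mathcal X$.

### B. Regret analysis

The arrival order may depend on $u_t$, so a single $g_{b,j}$ can be biased. The proof uses unbiasedness only for the average over $j$, which does not depend on that order.

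**Theorem 2.** Let Assumptions 1 and 2 hold, and select $0<\delta\le r/\sqrt T$. Algorithm 2 achieves

$$\mathbb E\,\mathrm{DR}_2(T)\le\sqrt\nu\,L_0R\,\big(10\sqrt n+3\,\mathbb E\,\hat\kappa_H\big)\sqrt{\Gamma T}+\frac{UT}{\sqrt k}.$$

For $k\ge T$ this is $\mathcal O\big(\sqrt\nu(\sqrt n+\kappa_H)\sqrt{\Gamma T}\big)$. In fixed dimension it is $\mathcal O(\kappa_H\sqrt{\Gamma T})$.

*Proof.* If $n\Gamma>T$, the claim follows from $\mathrm{DR}_2(T)\le2L_0RT$. Assume $n\Gamma\le T$.

Let $\bar C_t^\delta(x)$ be the average of $\bar C_t$ over $x+\delta\mathbb B^n$. It is convex and satisfies $\bar C_t\le\bar C_t^\delta\le\bar C_t+L_0\delta$. By Lemma 2,

$$g_b:=\frac1k\sum_jg_{b,j}=\sum_{t\in I_b}\frac{\hat C_t(x_b+\delta u_t)-\hat C_t(x_b-\delta u_t)}{2\delta}\,u_t.$$

Each $u_t$ is uniform on the sphere and independent of $x_b$, and batch $t$ is independent of $(x_b,u_t)$. The identity $\nabla\bar C_t^\delta(x)=(n/\delta)\,\mathbb E[\bar C_t(x+\delta u)u]$ from [17] gives

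$$\mathbb E[n\,g_b\mid x_b]=\sum_{t\in I_b}\nabla\bar C_t^\delta(x_b).$$

Let $v_b'\in\mathcal K$ be $1-\delta/r$ times the first comparator of block $b$. This sequence has path length at most $P_T$, and

$$\sum_b\sum_{t\in I_b}\|v_t-v_b'\|\le nP_T+\delta RT/r.$$

Write $Z=n\sum_b\langle g_b,x_b-v_b'\rangle$. Convexity, Lipschitz continuity, and Lemma 1 yield

$$\mathbb E\,\mathrm{DR}_2(T)\le\mathbb E Z+nL_0P_T+\Big(2+\frac Rr\Big)\delta L_0T+\frac{UT}{\sqrt k}. \tag{6}$$

We next bound $g_{b,j}$. Let

$$A_t=\max_i\frac{|J_t(\hat x_t^+,\xi_t^i)-J_t(\hat x_t^-,\xi_t^i)|}{2\delta}\le L_0.$$

Both buffers see the same arrival order. The third claim of Lemma 2 and orthonormality therefore give $\|g_{b,j}\|^2\le\sum_{t\in I_b}A_t^2$.

Let $E$ be the event that $A_t\le L_0\sqrt{\nu/n}$ for all $t$. It holds surely if $\nu=n$. Otherwise we use concentration on the sphere, as in [19]. A $1$-Lipschitz function on the unit sphere of $\mathbb R^n$ differs from its median by more than $s\in[0,1]$ with probability at most $4e^{-ns^2/2}$ [20, Theorem 14.3.2]. For fixed $x$ and $\xi$, the function

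$$u\mapsto\frac{J_t(x+\delta u,\xi)-J_t(x-\delta u,\xi)}{2\delta L_0}$$

is $1$-Lipschitz and odd, so its median is zero. A union bound over the $mT$ samples gives $\mathbb P(E^c)\le1/T$.

On $E$, Lemma 3 applies with $G=L_0\sqrt\nu$ and horizon $T/n$. The delay of $g_{b,j}$ is at most $\lceil\bar d_j/n\rceil$ blocks, and

$$n\min\{1+\lceil\bar d_j/n\rceil,H'\}\le2n+\min\{1+\bar d_j,H\}.$$

Consequently, on $E$,

$$Z\le3\sqrt\nu\,L_0R\big(\sqrt{2n}+\hat\kappa_H\big)\sqrt{\Gamma T}.$$

On $E^c$ we have $Z\le2\sqrt nL_0RT$, which adds at most $2\sqrt nL_0R$ to $\mathbb EZ$. Finally, $nP_T\le\frac R4\sqrt{n\Gamma T}$ and $(2+R/r)\delta T\le3R\sqrt T$. Substituting into (6) proves the theorem, since $3\sqrt2+2+\frac14+3<10$. ∎

**Remark 3.** With one-point feedback, take $g_{b,j}=\sum_{t\in I_b}y_{t,j}^+u_t/\delta$ and tune $\eta$ for $G=\sqrt nU/\delta$. Inequality (6) is unchanged. For fixed $n$ and $k\ge T$, choosing $\delta=\frac r2\kappa_H^{1/2}(\Gamma/T)^{1/4}$ gives expected regret $\mathcal O(\kappa_H^{1/2}\Gamma^{1/4}T^{3/4})$. We do not claim that this rate is optimal.

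## V. Lower bounds

### A. Optimality for every delay distribution

The next theorem holds for every batch size. It holds even if the learner knows the law of $\Delta$ and each report reveals the whole function $J_t(\cdot,\xi_t^i)$. By convexity it also applies to $\mathrm{DR}_2$.

**Theorem 3.** Let $\mathcal X=R\mathbb B^n$ and $U\ge L_0R$. Fix $\alpha$, the law of $\Delta$, and a learner. For each claim below, there is an instance satisfying Assumptions 1 and 2 whose delays have exactly the law of $\Delta$.

1. For every $n\ge1$,
$$\mathbb E\,\mathrm{DR}(T)\ge\tfrac1{15}L_0R\,\kappa_H\sqrt{\Gamma T}.$$
2. If $n\ge T$, the same bound holds with comparators $v_t\in\arg\min C_t$. If also $P_T=0$, then
$$\mathbb E\,\mathrm{DR}(T)\ge\frac{L_0R}{\sqrt T}\sum_{h=1}^T\kappa_h.$$

*Proof.* Let $\xi$ be uniform on $(0,1)$. Give it the delay $q(\xi)$, where $q$ is nonincreasing and $q(\xi)$ has the law of $\Delta$.

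We first construct one epoch of $N$ slots. Draw independent standard Gaussians $\varepsilon_1,\dots,\varepsilon_N$, and define the windows

$$W_t(\xi)=\{t,\dots,\min\{t+q(\xi),N\}\}.$$

The function $J_t(\cdot,\xi)$ will depend only on the $\varepsilon_s$ with $s\in W_t(\xi)$. A report received before slot $t$ then involves only $\varepsilon_1,\dots,\varepsilon_{t-1}$. Hence $x_t$ is independent of $\varepsilon_t,\dots,\varepsilon_N$. Since $q$ is nonincreasing,

$$\frac1\alpha\int_0^\alpha\sqrt{|W_t(\xi)|}\,d\xi=\kappa_{N-t+1}. \tag{7}$$

For the first claim, let $x^{(1)}$ be the first coordinate of $x$, and set

$$J_t(x,\xi)=\begin{cases}L_0\,x^{(1)}\,\mathrm{sgn}\sum_{s\in W_t(\xi)}\varepsilon_s,&\xi\le\alpha,\\ -L_0R,&\xi>\alpha.\end{cases}$$

The event $\{\xi\le\alpha\}$ is an upper $\alpha$-tail at every $x$. Thus $C_t(x)=\frac1\alpha\int_0^\alpha J_t(x,\xi)\,d\xi$, and $\mathbb E\,C_t(x_t)=0$.

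Take the comparator $v=-R\,\mathrm{sgn}(\sum_{s\le N}\varepsilon_s)\,e_1$. By Sheppard's formula, the signs of centered jointly Gaussian variables with correlation $\varrho\ge0$ have correlation $\frac2\pi\arcsin\varrho\ge\frac2\pi\varrho$. Here $\varrho=\sqrt{|W_t(\xi)|/N}$. By (7), the expected regret of the epoch is at least

$$\frac2\pi\cdot\frac{L_0R}{\sqrt N}\sum_{h=1}^N\kappa_h. \tag{8}$$

For the second claim, let $v$ have coordinates $R\,\mathrm{sgn}(\varepsilon_s)/\sqrt N$ for $s\le N$, and zero elsewhere. Writing $x_W$ for the restriction of $x$ to the coordinates in $W$, set

$$J_t(x,\xi)=L_0\|(x-v)_{W_t(\xi)}\|-L_0R.$$

Then $v$ minimizes every $C_t$. The loss is nonincreasing in $\xi$, so $\{\xi\le\alpha\}$ is again an upper tail. For $W=W_t(\xi)$, the vector $v_W$ is symmetric and independent of $x_t$. The triangle inequality gives

$$\mathbb E\|(x_t-v)_W\|\ge\mathbb E\|v_W\|=R\sqrt{|W|/N}.$$

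By (7), the bound (8) now holds without the factor $2/\pi$. Taking $N=T$ settles the case $P_T=0$.

For general $P_T$, use $B=\lfloor P_T/(2R)\rfloor+1$ independent epochs of length $N=\lfloor T/B\rfloor$, with zero loss in the remaining slots. The path length is at most $2R(B-1)\le P_T$. Since $\Gamma/9\le B\le\Gamma\le T$, we have $N\ge T/(2B)$ and $N\ge H/2$. The monotonicity properties of $\kappa_h$ give

$$\sum_{h\le N}\kappa_h\ge\tfrac23N\kappa_N,\qquad\kappa_N\ge\kappa_H/\sqrt2.$$

Summing (8) over the epochs yields at least $\frac2{9\pi}L_0R\,\kappa_H\sqrt{\Gamma T}$, and $\frac2{9\pi}>\frac1{15}$. In each construction, some fixed realization of the Gaussians attains at least the average regret. ∎

**Remark 4.** For $k\ge T$ and $U$ of order $L_0R$, Theorems 1 and 3 show that the minimax regret on the ball is $\Theta(L_0R\,\kappa_H\sqrt{\Gamma T})$. By Theorem 2, the same order holds with two-point feedback in fixed dimension.

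For $P_T=0$, $n\ge T$, and $k/T\to\infty$, the first-order minimax regret $V_T$ satisfies

$$\lim_{T\to\infty}\frac{V_T}{L_0R\sqrt T}=\mathrm{CVaR}_\alpha\big[\sqrt{1+\Delta}\,\big].$$

Finally, $\mathbb EY\le\mathrm{CVaR}_\alpha[Y]\le\mathbb EY/\alpha$ for $Y\ge0$. Hence, in every dimension, static regret $\mathcal O(\sqrt T)$ is attainable with enough samples if and only if $\mathbb E\sqrt\Delta<\infty$.

### B. Independent batches and other risk measures

The bounds in [1] have the same order for common samples and for independent batches. Outcome-dependent delays separate these two kinds of feedback. They also separate CVaR from the coherent mean–semideviation measure

$$\rho[Y]=\mathbb EY+\mathbb E(Y-\mathbb EY)_+=\mathbb EY+\tfrac12\mathbb E|Y-\mathbb EY|.$$

Fix $\alpha$ and an integer $N\ge4$. Let $T=N^6$, $n=N^2$, $\mathcal X=\mathbb B^n$, $L_0=1$, $U=3$, and $P_T=0$. Let $\Delta=N^4-1$ with probability $2/N$, and $\Delta=0$ otherwise.

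Then $\kappa_T\le1+2N/\alpha$, so Theorem 2 gives regret $\tilde{\mathcal O}(T^{2/3})$ when $k$ is of order $T$. Likewise, $\rho[\sqrt{1+\Delta}]\sqrt T=\mathcal O(T^{2/3})$.

**Theorem 4.** In this setting, the following claims hold for every batch size.

1. Suppose that the two query points use independent batches, each satisfying Assumption 1. Then every learner has expected CVaR regret at least $T^{5/6}$ on some instance.
2. Suppose that $\rho$ replaces CVaR. Then every learner has expected regret at least $T^{5/6}/12$ on some instance, even if reports reveal whole functions.

*Proof.* Split the horizon into $n$ epochs of length $N^4$. Draw $\theta$ uniformly from $\{\pm1/N\}^n\subset\mathcal X$. A delayed report arrives only after the last action of its epoch. In epoch $b$, write $z$ for the $b$-th coordinate of the action.

For the first claim, let $J_t=|z-\theta_b|+\xi$, with $\xi$ uniform on $[0,1]$. Then $C_t$ equals $|z-\theta_b|$ plus a constant. Report a sample immediately if

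$$J_t-|z|\in[1/N,\,1-1/N],$$

and delay it by $N^4-1$ otherwise. For either sign of $\theta_b$, the variable $J_t-|z|$ is uniform on a unit interval containing this one. Thus a sample is immediate with probability $1-2/N$, and the law of an immediate report does not depend on $\theta_b$.

By induction over the slots, the actions in epoch $b$ are independent of $\theta_b$. Therefore $\mathbb E|z-\theta_b|\ge1/N$, and the regret against $\theta$ is at least $T/N=T^{5/6}$.

For the second claim, let the loss be $N\theta_b/2$ with probability $2/N$, and delay this outcome by $N^4-1$. Otherwise, let it be one of

$$z,\qquad1-z/2,\qquad-1-z/2,$$

each with probability $p=(1-2/N)/3\ge1/6$, and report it immediately. The mean loss is $\theta_b$ for every action. Since $|z/2+\theta_b|<1$, the absolute deviations of the last two outcomes sum to $2$. Hence $\rho[J_t]$ equals $\frac p2|z-\theta_b|$ plus a term that does not depend on the action.

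The immediate reports do not involve $\theta_b$. The regret against $\theta$ is therefore at least $pT/(2N)\ge T^{5/6}/12$. In both cases, some fixed $\theta$ attains at least the average. ∎

## VI. Numerical Example

We evaluate the bounds for two delay laws. The values are computed from the formulas, without simulation.

First, suppose that 90% of the reports are immediate, 9% take 8 slots, and 1% take 399 slots. The table compares the optimal factor with the factor obtained by placing the risk measure inside the square root, and with that of waiting for the maximum delay.

| $\alpha$ | $\mathrm{CVaR}_\alpha[\sqrt{1+\Delta}]$ | $\sqrt{\mathrm{CVaR}_\alpha[1+\Delta]}$ | $\sqrt{1+\max\Delta}$ |
|---|---|---|---|
| 1 | 1.37 | 2.39 | 20 |
| 0.5 | 1.74 | 3.23 | 20 |
| 0.1 | 4.70 | 6.94 | 20 |
| 0.01 | 20 | 20 | 20 |

The same delay law costs a risk-neutral learner 37% more worst-case regret. At $\alpha=0.01$, it is as harmful as delaying every report by 399 slots.

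Second, let $\mathbb P(\Delta\ge\ell)=(1+\ell)^{-\beta}$, with $\alpha$ fixed, $P_T=0$, and $k\ge T$. By (1), $\kappa_T$ is of order $\sum_{\ell=1}^T\ell^{-1/2-\beta}$. The minimax regret is therefore of order

$$\sqrt T\ \ (\beta>\tfrac12),\qquad\sqrt T\ln T\ \ (\beta=\tfrac12),\qquad T^{1-\beta}\ \ (0<\beta<\tfrac12).$$

For comparison, apply a cumulative-delay bound to individual reports and skip those older than $\ell$. For $\beta<1$, it has order $T\ell^{-\beta}+\sqrt{T\ell^{1-\beta}}$, which is at best $T^{1/(1+\beta)}$. This is polynomially larger than the optimum for every $\beta\in(0,1)$.

## VII. Conclusion

This paper studied CVaR learning with individual, outcome-dependent delays. Given enough samples, the price of delay is the CVaR of its square root. The result holds up to constants for every delay law, and with the exact leading constant for static regret in high dimension. The algorithms need no knowledge of the delays.

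The formula does not extend to independent batches in high dimension, or to all coherent risk measures. We leave open the optimal rates in this model for small batches, for one-point feedback, and against per-slot minimizers in low dimension.

## VIII. Appendix

*Proof of Lemma 1.* Convexity and Lipschitz continuity follow from (2). Fix $x$ and $y$. Let $p=\mathbb P(J_t(x,\xi)>y)$, and let $\hat p$ be the corresponding empirical frequency. By (1), $C_t(x)-\bar C_t(x)$ is the integral over $y\in[-U,U]$ of

$$\gamma(p)=\min\{1,p/\alpha\}-\mathbb E\min\{1,\hat p/\alpha\}.$$

Jensen's inequality gives $\gamma\ge0$. For $p\le\alpha$,

$$\gamma(p)=\frac{\mathbb E(\hat p-\alpha)_+}\alpha\le\frac{\mathbb E|\hat p-p|}{2\alpha}\le\frac{\sqrt{p/m}}{2\alpha}\le\frac1{2\sqrt k}.$$

For $p\ge\alpha$, the function $\gamma$ is nonincreasing, so the same bound holds. Integration completes the proof. ∎

*Proof of Lemma 2.* The $j$-th release is triggered by arrival number $m-k+j$, whose delay is $d_{t,j}$. This proves the first claim.

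Let $y_1,\dots,y_m$ be the losses in arrival order. By induction, after $\ell\ge m-k$ arrivals the buffer holds the $m-k$ smallest of $y_1,\dots,y_\ell$. Taking $\ell=m$ proves the second claim.

It follows that the loss released at arrival $\ell>m-k$ is the maximum of $y_\ell$ and the $(m-k)$-th smallest of $y_1,\dots,y_{\ell-1}$. When $k=m$, it is simply $y_\ell$. Maxima and order statistics are $1$-Lipschitz in the maximum norm, which proves the third claim. ∎

*Proof of Lemma 4.* Let $K_t(\ell)$ count the samples of batch $t$ with delay at least $\ell$. Put $p_\ell=\mathbb P(\Delta\ge\ell)$ and $w_\ell=\sqrt{\ell+1}-\sqrt\ell$. Since the $d_{t,j}$ are sorted in $j$, exactly $\min\{k,\max_tK_t(\ell)\}$ indices satisfy $\bar d_j\ge\ell$. Together with (1), this gives

$$\hat\kappa_H=\sum_{\ell=0}^{H-1}w_\ell\min\Big\{1,\frac{\max_tK_t(\ell)}k\Big\},\qquad\kappa_H=\sum_{\ell=0}^{H-1}w_\ell\min\Big\{1,\frac{p_\ell}\alpha\Big\}.$$

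Given $\mathcal F_t$, the count $K_t(\ell)$ is binomial with mean at most $mp_\ell$. Using $e^\lambda-1\le\lambda+\lambda^2$, we obtain

$$\mathbb E\max_tK_t(\ell)\le\frac1\lambda\ln\sum_{t=1}^T\mathbb E\,e^{\lambda K_t(\ell)}\le(1+\lambda)mp_\ell+\frac{\ln T}\lambda.$$

The expectation of the $\ell$-th minimum in $\hat\kappa_H$ is thus at most $(1+\lambda)\min\{1,p_\ell/\alpha\}+\ln T/(\lambda k)$. Summing with $\sum_{\ell<H}w_\ell=\sqrt H$ proves the bound. For $k\ge T$, take $\lambda=1$ and use $\sqrt H\ln T/k\le1\le\kappa_H$. ∎

## References

[1] S. Wang, Z. Wang, S. Hirche, and K. H. Johansson, "Risk-averse learning with delayed feedback," arXiv:2409.16866, 2024.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[3] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[4] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, 2000.

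[5] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Information Theory*, 2002.

[6] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," *ICML*, 2013.

[7] K. Quanrud and D. Khashabi, "Online learning with adversarial delays," *NeurIPS*, 2015.

[8] Y. Wan, C. Yao, M. Song, and L. Zhang, "Non-stationary online convex optimization with arbitrary delays," *ICML*, 2024.

[9] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, "Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory," arXiv:2602.06902, 2026.

[10] A. Ryabchenko, I. Attias, and D. M. Roy, "A reduction from delayed to immediate feedback for online convex optimization with improved guarantees," arXiv:2602.02634, 2026.

[11] Y. Bar-On and Y. Mansour, "Non-stochastic bandits with evolving observations," *ALT*, 2025.

[12] A. G. Manegueu, C. Vernade, A. Carpentier, and M. Valko, "Stochastic bandits with arm-dependent delays," *ICML*, 2020.

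[13] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour, "Stochastic multi-armed bandits with unrestricted delay distributions," *ICML*, 2021.

[14] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[15] C. Xie, S. Koyejo, and I. Gupta, "Asynchronous federated optimization," arXiv:1903.03934, 2019.

[16] D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford, "Large-scale methods for distributionally robust optimization," *NeurIPS*, 2020.

[17] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

[18] Y. Wan, C. Yao, M. Song, and L. Zhang, "Improved regret for bandit convex optimization with delayed feedback," *NeurIPS*, 2024.

[19] O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," *JMLR*, 2017.

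[20] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.
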